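# A Short Proof of the Bias and Variance Formulas for Local Multiplicative Bias Correction with Asymmetric Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the bias and variance formulas of Hagmann and Scaillet for density estimators that correct a parametric start by a local model with $q\ge2$ parameters. A change of basis among the weight functions turns the estimating equation into an exact identity for the estimation error. This identity handles general models and weights, and all four kernels, at once. We assume smoothness, growth and identification conditions on a compact parameter set, and a first step estimator with mean squared error $O(1/n)$. The local polynomial estimate is used if the equation has no root. The bias formula then holds for every $q\ge2$ when the smoothing parameter satisfies $b\to0$ and $nb^{3/2}\to\infty$. For $q=2$ the interior variance is asymptotically that of the uncorrected estimator. Where the density is positive, this equality fails in the interior for $q\ge3$, and at the boundary for the first gamma kernel with $q=2$. We give the correct constants.

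*Key words and phrases:* semiparametric density estimation, asymmetric kernel, local likelihood, equivalent kernel.

*JEL Classification:* C13, C14.

## 1 Introduction

Insurance losses and incomes are positive, and the parametric families fitted to them are usually informative without being exact. Hagmann and Scaillet (2003) (H&S) exploit both facts. They multiply a parametric start, as in Hjort and Glad (1995), by a correction factor fitted locally, as in Hjort and Jones (1996) (H&J) and Loader (1996). The local fit uses the asymmetric kernels of Chen (2000) and Scaillet (2004). The method is called local multiplicative bias correction (LMBC). Its main theoretical result, Proposition 1 of H&S, gives the leading bias for four kernels and $q\ge2$ local parameters, and states that the correction leaves the variance unchanged.

The derivation in H&S follows H&J. It linearizes the estimating equation in the parameter at a fixed bandwidth and applies the delta method. It then lets the bandwidth shrink, compares the equations for different weights to remove a slope term, and evaluates a sandwich matrix from kernel moments and an approximation to a ratio of gamma functions. The calculation is carried out for the first gamma kernel, and the passage from a limit law at fixed bandwidth to moments at shrinking bandwidth is formal.

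These steps can be avoided. We replace the weights by the linear combinations of them that are dual to the powers of $t-x$. The estimating equation then expresses each of the first $q$ Taylor coefficients of the error as a centred sample average plus a Taylor remainder. The first of these coefficients is the error we wish to study. The local model and the start enter only through the remainder, and one dominated convergence argument treats the four kernels in the interior. The same identity proves that a root exists and controls the actual moments.

Several ingredients are borrowed. Dual polynomials give the equivalent kernels of local polynomial smoothing, see Lejeune and Sarda (1992), Jones (1993) and Ruppert and Wand (1994). H&J note that the weights may be transformed linearly. They also find, for symmetric kernels, that the variance changes with three or four parameters and at a boundary. Park, Kim and Jones (2002) give small bandwidth asymptotics for a wider class of local likelihoods. Strähl, Ziegel and Dümbgen (2018) use dual polynomials for local moment matching and relate it to log-quadratic local likelihood with symmetric kernels. Hoffmann and Jones (2015) unify asymmetric kernels through a Gaussian approximation. The use of Brouwer's theorem for estimating equations goes back at least to Aitchison and Silvey (1958). What we add is to dualize the given weights exactly, at every parameter value, so that no expansion in the parameter is needed.

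Sections 2 and 3 recall the method and the kernels. Section 4 states the results and gives examples. Section 5 concludes. The proofs are in the appendix and use no result of H&S or H&J.

## 2 The LMBC framework

Let $X_1,\dots,X_n$ be independent with density $f$ on $[0,\infty)$. Near a point $x>0$ the density is modelled by

$$m(t,\theta)=f(t,\theta_1)\,r(t,\theta_2),\qquad \theta=(\theta_1,\theta_2)\in\Theta=\Theta_1\times\Theta_2\subset\mathbf R^p\times\mathbf R^q .$$

A known start corresponds to $p=0$. The global parameter is estimated first by some $\hat\theta_1$, with pseudo true value $\theta_1^0$. Write $f_0=f(\cdot,\theta_1^0)$ and $r_0=f/f_0$.

Let $K$ be a kernel attached to $x$, and let $v(t,\theta)$ be a vector of $q$ weight functions, for example the score. Both $r$ and $v$ may depend on $x$. The estimate $\hat\theta=(\hat\theta_1,\hat\theta_2)$ is obtained by solving

$$\frac1n\sum_{i=1}^nK(X_i)v(X_i,\theta)=\int_0^\infty K(t)v(t,\theta)m(t,\theta)\,dt \tag{2.1}$$

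for $\theta_2$, with $\theta_1=\hat\theta_1$. Its population counterpart $\theta^0=(\theta_1^0,\theta_2^0)$ solves

$$\int_0^\infty K(t)v(t,\theta)\{m(t,\theta)-f(t)\}\,dt=0. \tag{2.2}$$

The benchmark is the uncorrected estimator $\hat f(x)=n^{-1}\sum_iK(X_i)$.

## 3 Asymmetric kernels

Let $b\to0$ be the smoothing parameter. The kernels $G_1$ and $G_2$ are gamma densities with scale $b$ and shape $s$. For $G_1$, $s=x/b+1$. For $G_2$, $s=x/b$ if $x\ge2b$ and $s=(x/b)^2/4+1$ otherwise. The inverse Gaussian and reciprocal inverse Gaussian kernels are

$$K^{IG}(t)=\frac{1}{\sqrt{2\pi bt^3}}\exp\Big\{-\frac{(t-x)^2}{2bx^2t}\Big\},\qquad K^{RIG}(t)=\frac{1}{\sqrt{2\pi bt}}\exp\Big\{-\frac{(t-x+b)^2}{2bt}\Big\},$$

the second being defined for $x>b$. Put $a=3$ for IG and $a=1$ for the other three, and set

$$h=(bx^a)^{1/2},\qquad \lambda=x^2/h^2,\qquad z=(t-x)/h,\qquad k_n(z)=hK(x+hz).$$

The point $x$ may be fixed or may vary with $n$, with $x\to x_0\in[0,\infty)$. We consider two cases.

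- *Interior:* $\lambda\to\infty$. This always holds for fixed $x$, and for the IG kernel.
- *Boundary:* $\lambda=x/b\to\kappa\in(0,\infty)$, with $\kappa>1$ for the RIG kernel.

Lemma 1 in the appendix shows that $k_n$ converges to a density $k$. In the interior, $k$ is the standard normal density $\phi$.

Write $\langle g\rangle=\int Kg\,dt$, and define

$$Z=(1,z,\dots,z^{q-1})',\qquad S=\langle ZZ'\rangle,\qquad P_n(z)=(1,0,\dots,0)S^{-1}Z .$$

The local polynomial estimator is $\bar f(x)=n^{-1}\sum_iK(X_i)P_n\{(X_i-x)/h\}$. The limit of $P_n$ is the polynomial $P$ of degree less than $q$ such that

$$\int kP\,dz=1,\qquad \int kPz^j\,dz=0\quad(0<j<q). \tag{3.1}$$

In particular, $P=1$ when $q=2$ and $k$ has mean zero.

## 4 Bias and variance of the asymmetric LMBC estimator

### 4.1 Assumptions and definition of the estimator

H&S leave most regularity conditions implicit, so we state ours. The letters $c,C,A,\delta$ denote positive constants independent of $n$, and $c,C$ may change from line to line. Fix a compact interval $I$ that is a neighbourhood of $x_0$ in $[0,\infty)$. Let $M(t)=1$ on $I$ and $M(t)=e^{At}+t^{-A}$ elsewhere. By *$\theta$-derivatives* we mean those of orders $0$ to $p+q$.

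**Assumption 1 (smoothness and growth).** $\Theta$ is a compact box with nonempty interior. On $I$, $f$ is $C^q$, and $f_0$ is $C^2$ and positive. The functions $m$ and $v$ are smooth in $\theta$. On $I\times\Theta$ they are smooth in $(t,\theta)$, with each partial derivative bounded uniformly in $n$. Finally, $f$ and the $\theta$-derivatives of $m$ and $v$ are bounded by $CM(t)$ for all $t>0$.

Let $W(\theta)$ be the matrix with columns $v^{(j)}(x,\theta)/j!$, and let $J(\theta)$ be the vector with entries

$$J_j(\theta)=\{m^{(j)}(x,\theta)-f^{(j)}(x)\}/j!,\qquad j=0,\dots,q-1.$$

Superscripts in parentheses denote derivatives in $t$.

**Assumption 2 (identification).** On $\Theta$ we have $|\det W|\ge c$ and $|J(\theta_1,\theta_2)-J(\theta_1,\vartheta_2)|\ge c|\theta_2-\vartheta_2|$. For $\theta_1\in\Theta_1$ with $|\theta_1-\theta_1^0|\le\delta$, the set $J(\theta_1,\Theta_2)$ contains the ball $\{|\gamma|\le\delta\}$.

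This makes precise the requirements of H&S that the correction be within reach of the model and that weights and scores have a canonical local form. Indeed, fix $x$. Suppose that $J$ vanishes at some $(\theta_1^0,\theta_2^*)$, and that $v$ and $\partial m/\partial\theta_2$ have nonzero Wronskians there. The inverse function theorem then gives Assumption 2 on a small box around this point.

**Assumption 3 (first step).** $\hat\theta_1$ and $\theta_1^0$ lie in $\Theta_1$, and $E|\hat\theta_1-\theta_1^0|^2=O(1/n)$.

The LMBC estimator is $\tilde f(x)=m(x,\hat\theta)$, where $\hat\theta_2$ is any measurable choice of root of (2.1) in $\Theta_2$. To speak of moments we must also define it when there is no root, and we then set $\tilde f(x)=\bar f(x)$.

### 4.2 Large sample properties

**Proposition 1.** *Let $q\ge2$ and $b\to0$, and let Assumptions 1–3 hold. Take any of the four kernels, in the interior or the boundary case. For large $n$, Equation (2.2) with $\theta_1=\theta_1^0$ has a unique solution $\theta_2^0\in\Theta_2$, and*

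$$\tilde f(x)=m(x,\theta^0)+\{\bar f(x)-E\bar f(x)\}+R_n,\qquad ER_n^2=O(h/n). \tag{4.1}$$

*(i) The difference $m(x,\theta^0)-f(x)$ equals*

$$\tfrac12x^af_0(x)\big[r_0^{(2)}(x)-r^{(2)}(x,\theta_2^0)\big]\,b+o(b). \tag{4.2}$$

*The bias of $\tilde f(x)$ differs from it by $O(\sqrt{h/n})$, and so also equals (4.2) if $nb^{3/2}\to\infty$.*

*(ii) The variances satisfy*

$$nh\operatorname{Var}\tilde f(x)\to f(x_0)\int k^2P^2,\qquad nh\operatorname{Var}\hat f(x)\to f(x_0)\int k^2 .$$

*For $q=2$ in the interior, both variances are therefore*

$$\frac{1}{2\sqrt\pi}\,n^{-1}b^{-1/2}x^{-a/2}\{f(x)+o(1)\}.$$

*(iii) If $nh\to\infty$, then $(nh)^{1/2}\{\tilde f(x)-m(x,\theta^0)\}$ converges in law to a centred normal variable with variance $f(x_0)\int k^2P^2$.*

Formula (4.2) contains the four bias expressions of H&S. The condition $nb^{3/2}\to\infty$ is implicit in their proposition: it is what makes the term $O(n^{-1}b^{-1/2})$ in their Equation (4.4) of order $o(b)$.

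H&S derive the equality of variances for two parameters, although their proposition is worded without this restriction. The next result shows that the unrestricted statement is false.

**Proposition 2.** *In the setting of Proposition 1, let $f(x_0)>0$ and let $\tau$ be the limit of $\operatorname{Var}\tilde f(x)/\operatorname{Var}\hat f(x)$.*

*(i) In the interior, $\tau=27/16$ for $q=3,4$, and $\tau\ge27/16$ for every $q\ge3$.*

*(ii) At the boundary with $q=2$, $\tau=1$ for the RIG kernel. For a gamma kernel with limiting shape $s$, we have $\tau=1+\mu(2+\mu)/(2s)$, where $\mu=s-\kappa$. Thus $\tau=1+3/(2\kappa+2)$ for $G_1$, and $\tau=1$ for $G_2$ exactly when $\kappa\ge2$.*

Two remarks, proved in Section 6.5, concern the conventions of Section 4.1.

**Remark 1.** The probability that (2.1) has no root in $\Theta_2$ is $O(1/(nh^{2q-1}))$. If $nh^{2q-1}\ge n^\eta$ for some $\eta>0$, statements (i)–(iii) of Proposition 1 remain true when any uniformly bounded value is used on this event. This covers $q=2$ with $x$ fixed and $b$ of the usual order $n^{-2/5}$.

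**Remark 2.** Suppose that $\theta_1^0$ is interior to $\Theta_1$, and replace Assumption 3 by $\hat\theta_1-\theta_1^0=O_p(n^{-1/2})$. If $nh^{2q-1}\to\infty$, a root in $\Theta_2$ exists with probability tending to one. Moreover (4.1) holds with $R_n=O_p(\sqrt{h/n})$, and (iii) holds. The same is then true of the estimator computed over a larger parameter space, provided (2.1) has at most one root there.

### 4.3 Examples

**Example 1.** Take a uniform start, a local polynomial of degree $q-1$ in $t-x$, and the weights $(t-x)^j$. Let $f$ be as in Assumption 1. All assumptions hold on any box containing the first $q$ Taylor coefficients of $f$ at $x_0$ in its interior. Here $\tilde f=\bar f$ identically. The variance inflation in Proposition 2 therefore already occurs in Example 7 of H&S, whatever the choice of box.

**Example 2.** Take a gamma start, $r(t,\theta_2)=\theta_{21}e^{\theta_{22}(t-x)}$, and the score as weight. This is the ALMBC estimator of H&S. Let $f$ be as in Assumption 1, and fix $x$ with $f(x)>0$. Differentiation in $\theta$ only introduces powers of $t$ and $\log t$. Also, $J$ is an invertible affine function of $(\theta_{21},\theta_{21}\theta_{22})$. Hence Assumptions 1 and 2 hold on any box on which $\theta_{21}$ and the gamma parameters are positive, and which contains $(\theta_1^0,r_0(x),r_0^{(1)}(x)/r_0(x))$ in its interior.

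## 5 Concluding remarks

Under Assumptions 1–3, the LMBC estimator fluctuates to first order like the local polynomial estimator with the same number of parameters. The start, the local model and the weights determine only its centring. The proof of this fact uses the kernel only through Lemma 1, so (4.1) extends to any other kernel satisfying that lemma.

## 6 Appendix

All statements are for $n$ large enough. Note that $h\to0$ and $h^2=O(b)$. We write $\|\cdot\|_2$ for the $L^2$ norm of a random variable.

### 6.1 The kernels

**Lemma 1.** *The functions $k_n$ converge almost everywhere to a density $k$, which is $\phi$ in the interior. Moreover $k_n(z)M(x+hz)^2\le Ce^{-c|z|}$ wherever $x+hz>0$.*

*Proof.* Put $u=t/x=1+z/\sqrt\lambda$. In the interior, $k_n$ is proportional to $g(u)e^{-\lambda D(u)}$ on $u>0$, with $D$ and $g$ as follows.

| Kernel | $D(u)$ | $g(u)$ |
|---|---|---|
| $G_1$ | $u-1-\log u$ | $1$ |
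| $G_2$ | $u-1-\log u$ | $u^{-1}$ |
| IG | $(u-1)^2/(2u)$ | $u^{-3/2}$ |
| RIG | $(u-1)^2/(2u)$ | $u^{-1/2}\exp\{1/u-1-1/(2\lambda u)\}$ |

For fixed $z$, $g\to1$ and $\lambda D\to z^2/2$. Both choices of $D$ are at least $(u-1)^2/\{2\max(1,u)\}$, so

$$\lambda D\ge z^2/(2+2|z|)\ge(|z|-1)/2 .$$

Both satisfy $u+|\log u|\le C(1+D)$, and the second also satisfies $1/u\le2+2D$. Further, $M(xu)\le C(e^{Cu}+u^{-A})$, because either $x_0>0$ or $I$ contains an interval $[0,c]$. Hence $gM^2\le Ce^{CD}$, and

$$gM^2e^{-\lambda D}\le Ce^{-\lambda D/2}\le Ce^{-|z|/4}.$$

Since $M\ge1$, dominated convergence shows that the normalizing integral $\int ge^{-\lambda D}dz$ tends to $\sqrt{2\pi}$. Both claims follow.

At the boundary, the density of $u$ is either $\lambda^su^{s-1}e^{-\lambda u}/\Gamma(s)$ with $s\ge1$, or $\sqrt{\lambda/(2\pi u)}\,e^{-\lambda(u-1+1/\lambda)^2/(2u)}$. For $\lambda$ near $\kappa$, each is continuous in $\lambda$ and at most $Ce^{-cu}$; the second bound uses $\kappa>1$. Since $x\to0$, we have $M(xu)^2\le Ce^{cu/2}$, and the claims follow again. ∎

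In particular, $S$ tends to the positive definite matrix $\int kZZ'dz$, and $P_n\to P$.

### 6.2 An exact form of the estimating equation

Write $g=O^*(\varepsilon)$ if all $\theta$-derivatives of $g(t,\theta)$ are bounded by $C\varepsilon(1+|z|)^qM(t)$. If $g$ does not depend on $t$, this means that they are bounded by $C\varepsilon$. By Lemma 1, $g=O^*(\varepsilon)$ and $\tilde g=O^*(\tilde\varepsilon)$ imply $\langle g\tilde g\rangle=O^*(\varepsilon\tilde\varepsilon)$. Put

$$N(g)=\frac1n\sum_{i=1}^nK(X_i)g(X_i,\theta)-\langle gf\rangle,\qquad H=\operatorname{diag}(1,h,\dots,h^{q-1}).$$

**Lemma 2.** *There are nonrandom vectors $w(t,\theta)=S^{-1}Z+O^*(h)$ and $\rho(\theta)=O^*(1)$ such that (2.1) is equivalent to*

$$HJ(\theta)=N(w)-h^q\rho(\theta), \tag{6.1}$$

*and (2.2) is equivalent to (6.1) with $N(w)$ deleted.*

*Proof.* Expansion in $t$ gives

$$v=WHZ+O^*(h^q),\qquad m-f=Z'HJ+e,\quad e=O^*(h^q).$$

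On $I$ this is Taylor's theorem. Off $I$ it follows from the growth bound, since $|t-x|\ge c$ there.

Thus $\tilde v=H^{-1}W^{-1}v=Z+O^*(h)$. The matrix $\langle\tilde vZ'\rangle=S+O^*(h)$ therefore has an inverse $S^{-1}+O^*(h)$. Define $w=\langle\tilde vZ'\rangle^{-1}\tilde v$. Then $w=S^{-1}Z+O^*(h)$, and $\langle wZ'\rangle$ is exactly the identity matrix. Hence

$$\langle w(m-f)\rangle=HJ+h^q\rho,\qquad \rho=h^{-q}\langle we\rangle=O^*(1).$$

Equations (2.1) and (2.2) say that $\langle v(m-f)\rangle$ equals $N(v)$ and $0$, respectively. We may replace $v$ by $w$ in both, because the two differ by an invertible matrix that does not depend on $t$. ∎

We also need one bound on the noise:

$$g=O^*(\varepsilon)\quad\Longrightarrow\quad\big\|\sup\nolimits_\theta|N(g)|\big\|_2\le C\varepsilon(nh)^{-1/2}. \tag{6.2}$$

For fixed $\theta$, Lemma 1 gives $E|N(g)|^2\le(nh)^{-1}\int k_n^2|g|^2f\,dz\le C\varepsilon^2/(nh)$, and likewise for each $\theta$-derivative of $g$. A smooth function $G$ on an interval of length $\ell$ satisfies $\sup|G|\le\int(|G|/\ell+|G'|)$. Applying this elementary Sobolev inequality in each coordinate bounds $\sup_\theta|N(g)|$ by $C\sum\int_\Theta|N(\partial g)|\,d\theta$, where the sum runs over the $\theta$-derivatives. Minkowski's inequality gives (6.2).

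### 6.3 Proof of Proposition 1

Components are numbered from $0$, so that $w_0=P_n+O^*(h)$. Let

$$\xi=h^{1-q}\sup_\theta|N(w)|+|\hat\theta_1-\theta_1^0| .$$

By (6.2) and Assumption 3, $\|h^q\xi\|_2=O(\sqrt{h/n})$.

**Existence.** Suppose that $\xi\le\delta/2$. For $|\gamma|\le\delta$, Assumption 2 gives a unique point $\theta(\gamma)\in\{\hat\theta_1\}\times\Theta_2$ at which $J=\gamma$, and this point is continuous in $\gamma$. The vector $H^{-1}\{N(w)-h^q\rho\}$, evaluated at $\theta(\gamma)$, has norm at most $\delta/2+Ch\le\delta$. It thus defines a continuous map of a closed ball into itself. By Brouwer's theorem this map has a fixed point, which yields a root of (6.1).

The same argument without $N(w)$, and with $\theta_1^0$ in place of $\hat\theta_1$, produces $\theta^0$. It is unique, since two population solutions satisfy $c|\theta_2-\vartheta_2|\le Ch|\theta_2-\vartheta_2|$. We record that

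$$J_j(\theta^0)=-h^{q-j}\rho_j(\theta^0),\qquad j=0,\dots,q-1. \tag{6.3}$$

**The representation (4.1).** If a root $\hat\theta$ exists, subtract the population identity from (6.1). Since $J$ and $\rho$ are Lipschitz, Assumption 2 gives

$$|\hat\theta-\theta^0|\le C|J(\hat\theta)-J(\theta^0)|+C|\hat\theta_1-\theta_1^0|\le C\xi+Ch|\hat\theta-\theta^0| .$$

Hence $|\hat\theta-\theta^0|\le C\xi$. Row $0$ of the subtracted identity reads

$$\tilde f(x)-m(x,\theta^0)=N(w_0)\big|_{\theta=\hat\theta}-h^q\{\rho_0(\hat\theta)-\rho_0(\theta^0)\}.$$

As $\bar f(x)-E\bar f(x)=N(P_n)$, it follows that

$$|R_n|\le\sup_\theta|N(w_0-P_n)|+Ch^q\xi. \tag{6.4}$$

If there is no root, then $\xi>\delta/2$ and $R_n=\langle P_nf\rangle-m(x,\theta^0)$. Both terms are $f(x)+O(h^q)$: the first by Taylor expansion and $\langle P_nZ'\rangle=(1,0,\dots,0)$, the second by (6.3). So (6.4) holds in this case too. By (6.2), $\|R_n\|_2=O(\sqrt{h/n})$.

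**Bias.** Let $d=f-m(\cdot,\theta^0)$, so that $d/f_0=r_0-r(\cdot,\theta_2^0)$. By (6.3), $d(x)$ and $d^{(1)}(x)$ are $O(h)$. The product rule then gives $f_0(d/f_0)^{(2)}=d^{(2)}+O(h)$ at $x$. Since $h^2=bx^a$, formula (4.2) reduces to

$$-d(x)=\tfrac12h^2d^{(2)}(x)+o(b).$$

If $q\ge3$, both $d(x)$ and $h^2d^{(2)}(x)$ are $O(h^3)$ by (6.3). At the boundary, both are $O(h^2)=O(b^2)$.

There remains $q=2$ in the interior. At $\theta^0$ and for each $z$, we have $w_0\to1$ and $h^{-2}e+\frac12d^{(2)}(x)z^2\to0$. The latter holds because $d^{(2)}$ is equicontinuous on $I$. By (6.3), Lemma 1 and dominated convergence,

$$-h^{-2}d(x)=-\langle w_0h^{-2}e\rangle=\tfrac12d^{(2)}(x)\int\phi(z)z^2dz+o(1)=\tfrac12d^{(2)}(x)+o(1).$$

This proves (4.2). Taking expectations in (4.1) completes (i), since $h/(nb^2)\le C/(nb^{3/2})$.

**Variance and limit law.** By Lemma 1 and dominated convergence,

$$nh\operatorname{Var}N(P_n)=\int k_n^2P_n^2\,f(x+hz)\,dz-h\langle P_nf\rangle^2\to f(x_0)\int k^2P^2 .$$

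The same calculation with $1$ in place of $P_n$ treats $\hat f(x)$. Since $(nh)^{1/2}\|R_n\|_2=O(h)$ and $\int\phi^2=1/(2\sqrt\pi)$, statement (ii) follows. The independent centred summands of $(nh)^{1/2}N(P_n)$ are bounded by $C(nh)^{-1/2}$, so Lindeberg's theorem gives (iii). ∎

### 6.4 Proof of Proposition 2

By Proposition 1, $\tau=\int k^2P^2/\int k^2$.

(i) The Fourier transform of $\phi P$ is $e^{-\omega^2/2}Q(\omega)$, where $Q$ is a polynomial of degree less than $q$. By (3.1) the transform is $1+O(\omega^q)$ at zero, so $Q(\omega)=\sum_{2j<q}(\omega^2/2)^j/j!$. Plancherel's identity gives $\tau=EQ(\Omega)^2$, with $\Omega$ centred normal of variance $1/2$. For $q=3,4$ this is $1+\frac12+\frac3{16}=\frac{27}{16}$, and it does not decrease with $q$.

(ii) The RIG kernel has mean $x$ (Scaillet, 2004), so $k$ has mean zero and $P=1$. For a gamma kernel, $Y=t/b$ has limiting mean and variance $s$, so (3.1) gives $P=1-\mu(Y-s)/s$. Under the density proportional to $k^2$, $Y$ is gamma with shape $2s-1$ and scale $1/2$. Thus $E(Y-s)=-1/2$ and $E(Y-s)^2=s/2$, and $\tau=EP^2=1+\mu/s+\mu^2/(2s)$. Finally, $\mu=1$ for $G_1$. For $G_2$, $\mu=0$ if $\kappa\ge2$ and $\mu=(1-\kappa/2)^2$ otherwise. ∎

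### 6.5 Proofs of the remarks

The event that there is no root is contained in $\{\xi>\delta/2\}$, and $E\xi^2=O(1/(nh^{2q-1}))$. This gives the first claim of Remark 1.

For the second, we use the inequality of Rosenthal (1970): centred i.i.d. variables satisfy $E|\sum_{i\le n}Y_i|^{2j}\le C_j\{(nEY_1^2)^j+nE|Y_1|^{2j}\}$ for every integer $j\ge1$. Since $|Kg|\le C\varepsilon/h$ and $nh\ge1$, the proof of (6.2) then works in every $L^{2j}$. Take $j\ge1/\eta$. By Markov's inequality and Assumption 3, the probability of no root is $O(1/n)$. Also $EN(P_n)^{2j}=O(1/n)$. Changing the convention alters the estimator by a quantity $\Delta$ that vanishes when there is a root and is otherwise at most $C+|N(P_n)|$ in absolute value. Hence $E|\Delta|+E\Delta^2=O(1/n)$, which does not affect (i)–(iii).

For Remark 2, the existence argument and (6.4) hold sample by sample whenever $\hat\theta_1\in\Theta_1$, an event whose probability tends to one. They give the claims because $h^q\xi=O_p(\sqrt{h/n})$ and $\xi\to0$ in probability. ∎
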